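# Belief Propagation from Arbitrary Initial Beliefs: A Sharp Threshold for the Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yamamoto and Watanabe showed that a simplified belief propagation for the planted Bisection problem is a power method with thresholding. We ask for which slopes, or *gains*, of the thresholding function this iteration finds the planted solution from every initial vector. There is a sharp threshold at gain $\kappa_*/\sqrt v$, where $v$ is the variance of a degree and $\kappa_*=2.84\ldots$ is the reciprocal of the friendly bisection constant. Below it, the iteration with constant damping and an inverse-polynomial perturbation succeeds from every initial vector in $O(\log n)$ rounds, down to the information-theoretic limit for exact recovery. Above it, there is a region, uncorrelated with the planted solution, that the iteration can never leave. The same constant determines when the associated quadratic program on the cube has uninformative local maxima, even at sublogarithmic degrees.

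## 1 Introduction

The aim of this paper is to determine when a thresholded message passing algorithm for graph bisection needs no initialization.

Onsjö and Watanabe [17] derived the algorithm `pseudo-bp` from Pearl's belief propagation. Yamamoto and Watanabe [21] observed that, once its two thresholds are identified, a round consists of multiplying the beliefs by a centered adjacency matrix and truncating the result. They proved exact recovery for a version that starts from one well-chosen vertex and omits the truncation until the power method has converged.

In passing from their Appendix to their algorithm, they multiply the slopes of the message functions by a common factor. A power method is indifferent to such a factor, but a truncated iteration is not. This raises our question: *for which gains do the initial beliefs not matter?*

Later work on power-type iterations has mostly kept the two phases of [21]. Wang, Zhou, and So [20] reach the exact recovery threshold of [1, 16] with a spectral phase followed by projected power iterations, and the leading eigenvector alone also reaches it [2]. The projected power method of [19] assumes a partially correct start. The belief propagation of Hopkins et al. [9] is initialized at a nonbacktracking eigenvector.

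Results that need no initialization are known for other procedures. Glauber-type dynamics reach constant correlation in polynomial time [12]. If the scalar beliefs are replaced by unit vectors in the plane, then every local optimum is informative [4], and is exact down to the recovery threshold [14]. We know of no sharp criterion for the scalar iteration.

We give such a criterion. A spectral argument suggests keeping the gain so small that only the planted eigenvector is amplified, which for large degrees means below $0.5/\sqrt v$. The true threshold is $2.84\ldots/\sqrt v$. Between these two values a positive fraction of the noise eigenvectors is amplified, and the algorithm still cannot get stuck. The reason is that the planted direction is strongly unstable as long as a small fraction of the beliefs is not truncated. To get stuck, the algorithm must find a wrong partition in which nearly every vertex prefers its own side by a definite margin.

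Such *friendly* partitions have been studied in graphs without a planted solution. The critical margin $h_*=0.3513\ldots$ was predicted by Treves and Amit [18]. It was established, with numerical verification of a second moment inequality, by Minzer, Sah, and Sawhney [15] for $G(n,1/2)$, and by Dandi, Gamarnik, and Zdeborová [6] for identically distributed edge weights with a vanishing fraction of exceptional vertices.

We borrow the moment method of those papers, but their results do not suffice here. Our edges have two different variances. More seriously, a trap requires both the exceptional fraction and the correlation with the planted solution to be $o(1/\lambda)$, where the signal strength $\lambda$ may be of order $\sqrt v$. This is below the error of the usual Gaussian comparison, and we reach it by cancelling the third-order term of that comparison.

### Problem and Average-Case Scenario

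We use the model of [21]. There are $N=2n$ vertices, with labels $\mathbf e\in\{\pm1\}^N$ summing to zero. Each pair, loops included, is joined independently, with probability $p$ if its labels agree and $r$ otherwise. Here $0<r<p\le 1/2$ may depend on $n$. Let $\widehat A$ be the adjacency matrix and $J$ the all-one matrix, and put

$$\widehat U=\widehat A-\frac{p+r}{2}J,\qquad v=n\big(p(1-p)+r(1-r)\big),\qquad \lambda=\frac{(p-r)n}{\sqrt v}.$$

**We assume throughout that $\lambda\to\infty$.** This is necessary for any algorithm to make only $o(n)$ errors [16]. Since $\lambda\le2\sqrt v$, it implies $v\to\infty$. The threshold for exact recovery is $n\mathcal I\sim\log n$ [1, 16], where

$$\mathcal I=-2\log\big(\sqrt{pr}+\sqrt{(1-p)(1-r)}\big).$$

We write **whp** for "with probability $1-o(1)$ over the graph".

## 2 Algorithms and Our Results

Let $Q=[-1,1]^N$, and let $[b]$ be the coordinatewise truncation of $b$ to $[-1,1]$. The *overlap* of a vector $x$ is $m(x)=x^{\mathrm t}\mathbf e/N$. Figure 1 gives the algorithm, with $\mathrm{sg}(0)=+1$.

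```
procedure damped-bp (G, x, γ, τ, η);      (x in Q is arbitrary)
  repeat {
     draw ξ uniformly from [-η, η]^N;
     b ← γ Û x + ξ;
     x ← (1-τ) x + τ [b];
  }                                       (the current answer is sg(b))
```
Figure 1: The thresholded iteration with gain $\gamma$, step $\tau$, and perturbation $\eta$

Round $k$ computes $b^k$ and $x^k$ from $x^{k-1}$. The updating rule (2) of [21] is the case $\gamma=\tau=1$, $\eta=0$, with beliefs measured in units of the threshold. Some perturbation is needed for success from every start, since $0$ is otherwise a fixed point. We write

$$\gamma=\kappa/\sqrt v .$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Define $t_*$ and $u_*$ by

$$u_*=\phi(t_*)/\Phi(t_*),\qquad \Phi(t_*)\,e^{-u_*^2/2}=1/2. \tag{1}$$

The solution is unique because $\phi/\Phi$ is decreasing. Put

$$h_*=u_*-t_*=0.3513\ldots,\qquad \kappa_*=1/h_*=2.84\ldots .$$

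**Theorem 2.1.** *Fix $0<\kappa<\kappa_*$ and a sufficiently small constant $\tau>0$, and suppose $v\ge\frac13\log n$. There is a constant $C$ such that **whp** the graph has the following property. For every $x^0\in Q$ and every $0<\eta\le1/n$, with probability at least $1-1/n$ over the perturbations, there is $\mathbf e'\in\{\mathbf e,-\mathbf e\}$ such that:*

*(a) $[b^k]$ differs from $\mathbf e'$ in at most $Cn/\lambda^2$ coordinates for all $k\ge C\log(n/\eta)/\log\lambda$;*

*(b) if $n\mathcal I\ge(1+c)\log n$ for a fixed $c>0$, on which $C$ may depend, then $[b^k]=\mathbf e'$ for all $k\ge C\log(n/\eta)$.*

The hypothesis of (b) already implies $v\ge\frac13\log n$.

**Theorem 2.2.** *Fix $\kappa_0>\kappa_*$, and suppose $\lambda\le\sqrt n/\log^{24}n$. There are a constant $\eta_0>0$ and a sequence $\rho=o(1/\lambda)$ such that **whp** some $z\in\{\pm1\}^N$ with $|m(z)|\le\rho$ has the following property. For all $\kappa\ge\kappa_0$, $0<\tau\le1$, and $0\le\eta\le\eta_0$, every execution started in*

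$$\mathcal T=\{x\in Q:\|x-z\|_1\le\rho N\}$$

*stays in $\mathcal T$ forever, and each of its answers differs from $z$ in at most $\rho N$ coordinates.*

**Remark 2.1.** The upper bound on $\lambda$ excludes only graphs in which $p$ and $p-r$ are both at least inverse polylogarithmic. Theorem 2.2 covers both gains that occur in [21]: their algorithm has $\kappa=\sqrt v$, and their Appendix has $\kappa=\Theta(\lambda)$. Their updating rule therefore does need a suitable start.

The threshold can also be stated without damping, perturbation, or a logarithmic degree. Define the energy

$$\mathcal E(x)=\big(\gamma\,x^{\mathrm t}\widehat Ux-x^{\mathrm t}x\big)/(2N).$$

**Theorem 2.3.** *(a) Fix $0<\kappa<\kappa_*$. Then **whp** every local maximum of $\mathcal E$ on $Q$ agrees with $\mathbf e$ or with $-\mathbf e$ in all but $O(n/\lambda)$ coordinates. This remains true if an adversary who sees the graph changes $o(n\sqrt v)$ edges.*

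*(b) Under the assumptions of Theorem 2.2, for $\kappa\ge\kappa_0$, **whp** there is a local maximum with overlap $o(1/\lambda)$.*

**Remark 2.2.** Part (a) applies to every attracting fixed point of the plain rule $x\mapsto[\gamma\widehat Ux]$. To see this, consider the symmetric function $\mathcal E(x,y)=(2\gamma x^{\mathrm t}\widehat Uy-x^{\mathrm t}x-y^{\mathrm t}y)/(4N)$, as in [13]. It is maximized over $y\in Q$ at $[\gamma\widehat Ux]$, so $\mathcal E(x^0)\le\mathcal E(x^0,x^1)\le\mathcal E(x^1,x^2)\le\cdots$. Hence a fixed point that attracts all nearby points is a local maximum.

## 3 The analysis of the algorithm

We use the normalized inner product $\langle x,y\rangle=x^{\mathrm t}y/N$ and its norm $|x|$. Put $W=(\widehat U-\mathbb E\widehat U)/\sqrt v$, $M=\gamma\widehat U$, and $g=\kappa\lambda$. Then

$$Mx=g\,m(x)\,\mathbf e+\kappa Wx. \tag{2}$$

Let $Q_k=\{x\in Q:\|x\|_1\le k\}$. We always take $n$ sufficiently large. The theorems follow from three lemmas.

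**Lemma 3.1.** *For fixed $h>h_*$ and $K>0$ there is $\delta>0$ such that the following holds **whp**. For every $z\in\{\pm1\}^N$ with $|m(z)|\le\delta$ and every $B\in[-K,K]$, more than $\delta N$ vertices satisfy $z_i(Wz+B\mathbf e)_i<h$.*

**Lemma 3.2.** *Suppose $\lambda\le\sqrt n/\log^{24}n$. There is $\rho_0=o(1/\lambda)$, with $\rho_0\ge1/v$, such that **whp** some $z\in\{\pm1\}^N$ has $|m(z)|\le\rho_0$ and satisfies $z_i(Wz)_i\ge h_*-o(1)$ at all but $\rho_0N$ vertices.*

**Lemma 3.3.** *Each of the following holds **whp**, with absolute constants $C_0$ and $C$.*

*(i) If $v\ge\frac13\log n$, then $\|W\|\le C_0$.*

*(ii) Given integers $1\le k\le k'\le N$, put $\ell=1+\log(N/k')$. Then $|y^{\mathrm t}Wx|\le Ck'\big(\sqrt{k\ell/N}+\ell/\sqrt v\big)$ for all $x\in Q_k$ and $y\in Q_{k'}$.*

*(iii) If $n\mathcal I\ge(1+c)\log n$, then $\mathbf e_i(M\mathbf e)_i\ge c_1g$ for all $i$, where $c_1=c_1(c)>0$.*

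We deduce the theorems in Section 3.1, prove the first two lemmas in Section 3.2, and prove the third in Section 3.3.

### 3.1 Dynamical arguments

**Proof of Theorem 2.1.** Put $R=\kappa C_0$ and $K=2R+3$, and let $\tau\le1/(R+1)$. Choose $h\in(h_*,1/\kappa)$. Fix a graph for which $\|\kappa W\|\le R$ and for which Lemma 3.1 holds with parameters $h$ and $K/\kappa$.

Consider a round that starts at $x$ and computes $b$, and write $y=[b]$. Call the round *undecided* if $g|m(x)|<K$. Call it *calm* if it is undecided and $|y-x|\le\epsilon$, where $\epsilon$ is a small constant.

**Claim 1.** *If $\epsilon$ is small enough, then in every calm round at least $\epsilon^2N$ vertices have $|b_i|\le1-\epsilon$.*

*Proof.* Suppose not, and let $z=\mathrm{sg}(b)$. Then $|y-z|\le2\epsilon$, so $|x-z|\le3\epsilon$ and $|m(z)|\le3\epsilon+K/g$.

Put $B=\lambda m(x)$, so that $|B|\le K/\kappa$. By (2), the vector $\kappa(Wz+B\mathbf e)-b$ has norm at most $(3R+1)\epsilon$. At most $(3R+1)^2\epsilon N$ of its coordinates therefore exceed $\sqrt\epsilon$ in absolute value. So all but $(\epsilon^2+(3R+1)^2\epsilon)N$ vertices satisfy

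$$z_i(Wz+B\mathbf e)_i\ge(1-\epsilon-\sqrt\epsilon)/\kappa .$$

For small $\epsilon$ this contradicts Lemma 3.1. □

The next claim uses the classical energy argument for truncated linear dynamics [7].

**Claim 2.** *There is a constant integer $C_1$ such that, if the first $k\le\eta^{-2}$ rounds are all undecided, then at most $C_1$ of them are not calm.*

*Proof.* Let $d=y-x$. Since $y$ is the projection of $b$ onto $Q$, we have $\langle b-x,d\rangle\ge|d|^2$. Also $M-I\succeq-(R+1)I$. Thus

$$\begin{aligned}\mathcal E(x+\tau d)-\mathcal E(x)&=\tau\langle Mx-x,d\rangle+\tfrac{\tau^2}{2}\langle d,(M-I)d\rangle\\ &\ge\tau\big(\tfrac12|d|^2-\eta|d|\big)\ \ge\ \tau\big(\tfrac14|d|^2-\eta^2\big).\end{aligned}$$

At the start of an undecided round, $|\mathcal E(x)|\le(K+R+1)/2$. Summing over the first $k-1$ rounds gives the claim. □

Now we show that long calm stretches are unlikely. The idea of comparing two executions, to show that the bad perturbations form a thin set, comes from Jin et al. [10]. Here the map is not smooth and the executions need not stay near one point, so we use an invariant cone in place of a fixed Hessian.

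**Claim 3.** *From any state, the probability that the next $T$ rounds are all calm is $O\big(N\eta^{-1}\lambda^{-(T-1)/2}\big)$.*

*Proof.* Fix the perturbations of rounds $2,\dots,T$. Suppose that two first-round perturbations $\xi$ and $\xi+s\mathbf e$, with $s>0$, both give $T$ calm rounds.

Let $b,b'$ be the beliefs of the two executions in one of these rounds. Write $[b']-[b]=D(b'-b)$, where $D$ is diagonal, $0\le D_{ii}\le1$, and $D_{ii}=1$ if $b_i=b_i'$. Both $|b|$ and $|b'|$ are at most $K'=K+R+1$. Hence $|b_i'-b_i|\le3K'/\epsilon$ at all but $\epsilon^2N/2$ vertices. By Claim 1, at least $\epsilon^2N/2$ vertices satisfy this together with $|b_i|\le1-\epsilon$, and at those vertices $D_{ii}\ge\epsilon^2/(3K')$. So in every round

$$\langle\mathbf e,D\mathbf e\rangle\ge c_2:=\epsilon^4/(6K').$$

Let $\Delta^k$ be the difference of the two states after round $k$. Then $\Delta^1=\tau sD\mathbf e$ has $m(\Delta^1)\ge\tau c_2s$, and it lies in the cone

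$$|\Delta|\le(4/c_2)\,m(\Delta).$$

In later rounds the difference evolves by $\Delta'=(1-\tau)\Delta+\tau D\big(g\,m(\Delta)\mathbf e+\kappa W\Delta\big)$. If $\Delta$ is in the cone, then, since $g\to\infty$,

$$\begin{aligned} m(\Delta')&\ge\tau(c_2g-4R/c_2)\,m(\Delta)\ge\tfrac12\tau c_2g\,m(\Delta),\\ |\Delta'|&\le\big(4(1+R)/c_2+\tau g\big)\,m(\Delta)\le2\tau g\,m(\Delta).\end{aligned}$$

Thus $\Delta'$ is in the cone, and $m(\Delta')\ge\sqrt\lambda\,m(\Delta)$. Since $m(\Delta^T)\le2$, we get $s\le s_0:=2\lambda^{-(T-1)/2}/(\tau c_2)$.

The bad first-round perturbations therefore meet each line parallel to $\mathbf e$ in a set of Euclidean diameter at most $s_0\sqrt N$. The projection of $[-\eta,\eta]^N$ along $\mathbf e$ has volume $\sqrt N(2\eta)^{N-1}$. So their probability is at most $Ns_0/(2\eta)$. □

Choose $T=O(\log(n/\eta)/\log\lambda)$ so that the probability in Claim 3 is at most $n^{-2}$. Split the first $(C_1+1)T\le\eta^{-2}$ rounds into blocks of length $T$. If all these rounds are undecided, then by Claim 2 some block is entirely calm. So with probability at least $1-1/n$, one of them starts with $g|m(x)|\ge K$. By symmetry assume $g\,m(x)\ge K$.

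In such a round, $y_i\ne\mathbf e_i$ requires $|(\kappa Wx+\xi)_i|>g\,m(x)-1$. The fraction of these vertices is at most

$$(R+1)^2/(g\,m(x)-1)^2\le1/4. \tag{3}$$

Hence $m(y)\ge1/2$, and the next state has overlap at least $\tau/2$. Since $g\tau/2\ge K$, this repeats forever. In all later rounds the left side of (3) is $O(\lambda^{-2})$, which proves (a).

For (b), assume also Lemma 3.3(iii). By (a), after a constant number of further rounds we always have $|x-\mathbf e|\le c_1/4$. Write

$$b=M\mathbf e+g\,m(x-\mathbf e)\,\mathbf e+\kappa W(x-\mathbf e)+\xi .$$

Now $y_i\neq\mathbf e_i$ requires $|(\kappa W(x-\mathbf e))_i|\ge c_1g/2$. The fraction of these vertices is at most

$$\big(2R\,|x-\mathbf e|/(c_1g)\big)^2. \tag{4}$$

Therefore $|y-\mathbf e|\le|x-\mathbf e|/2$, and $|x-\mathbf e|$ shrinks by a factor $1-\tau/2$ per round. After $O(\log n)$ rounds, (4) stays below $1/N$, so $y=\mathbf e$. □

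**Proof of Theorem 2.2.** Take $z$ from Lemma 3.2, and put $k=8\lceil\rho_0N\rceil$ and $\rho=k/N$. Choose constants $\mu,\eta_0>0$ with $\kappa_0(h_*-2\mu)=1+\eta_0$.

For $x\in\mathcal T$ we have $(x-z)/2\in Q_k$. Since $1/v\le\rho=o(1)$, Lemma 3.3(ii) gives $|y^{\mathrm t}W(x-z)|=o(k)$, uniformly over $x\in\mathcal T$ and $y\in Q_k$. Hence fewer than $k/8$ coordinates of $W(x-z)$ exceed $\mu$ in absolute value. Also $|m(x)|\le2\rho$. By (2), all but $k/4$ vertices satisfy

$$z_ib_i\ge\kappa\big(h_*-o(1)-\mu-2\lambda\rho\big)-\eta\ge1 .$$

So $[b]$ agrees with $z$ at those vertices, and

$$\|[b]-z\|_1\le\rho N/2. \tag{5}$$

Since $\mathcal T$ is convex, it contains the next state. □

**Proof of Theorem 2.3.** (a) As in [8, 4], we replace the spectral norm by a cut norm. Lemma 3.3(ii) with $k=k'=N$ gives $\|Wy\|_1\le C_2N$ for all $y\in Q$.

Let $x$ be a local maximum. The first-order conditions say that $x=[Mx]$. Suppose that $aN$ coordinates have $|x_i|<1$, and let $y$ equal $\mathbf e$ on these coordinates and $0$ elsewhere. The second-order condition in the direction $y$ gives $ga^2-\kappa C_2\le a$, so $a=O(\lambda^{-1/2})$. Put $z=\mathrm{sg}(x)$. Lemma 3.3(ii), with $k=\lceil N\lambda^{-1/3}\rceil$ and $k'=N$, now gives $\|W(x-z)\|_1=o(N)$.

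Let $K=1+4\kappa C_2$, and suppose that $g|m(x)|<K$. Put $B=\lambda m(x)$. Every vertex with $|x_i|=1$ has $z_i(Wx+B\mathbf e)_i\ge1/\kappa$. Thus, for fixed $h\in(h_*,1/\kappa)$, all but $o(N)$ vertices have $z_i(Wz+B\mathbf e)_i\ge h$. Since $m(z)=o(1)$, this contradicts Lemma 3.1.

So we may assume $g\,m(x)\ge K$. The fraction of vertices with $x_i\ne\mathbf e_i$ is at most $\kappa C_2/(g\,m(x)-1)\le1/4$. Hence $m(x)\ge1/2$, and the same bound becomes $O(1/\lambda)$.

The adversary changes $Wy$ by $o(N)$ in $\ell_1$ norm, uniformly over $y\in Q$. After increasing $C_2$ by one, every step above still holds.

(b) Let $x$ maximize $\mathcal E$ on $\mathcal T$, and put $y=[Mx]\in\mathcal T$. The derivative of $\mathcal E$ at $x$ in the direction $y-x$ is at least $|y-x|^2$, so $x=y$. By (5), $x$ is in the interior of $\mathcal T$ relative to $Q$. It is therefore a local maximum on $Q$. □

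### 3.2 Counting arguments

We count in a Gaussian model and then transfer the result. The variances $S_{ij}=\mathrm{Var}\,W_{ij}$ form the matrix

$$S=(J+\vartheta\,\mathbf e\mathbf e^{\mathrm t})/N\qquad\text{for some }0<\vartheta<1 .$$

Its rows sum to one, and $0\preceq S\preceq I$. Let $\Gamma$ be a symmetric matrix with independent centered Gaussian entries, of variance $S_{ij}$ off the diagonal and $2S_{ii}$ on it.

For any sign vector $z$, the vector $(z_i(\Gamma z)_i)_i$ has covariance $I+S$. It thus has the law of $Z+Y$, where $Z\sim\mathcal N(0,I)$ and $Y\sim\mathcal N(0,S)$ are independent. This is the usual starting point for counting local optima; see [3].

**Claim 4.** *For every sign vector $z$, vertex set $A$, and real numbers $h_i$,*

$$\Pr\{z_i(\Gamma z)_i\ge h_i\text{ for all }i\in A\}\le\prod_{i\in A}\tfrac12e^{-u_*(h_i-h_*)} .$$

*Proof.* The probability is $\mathbb E\prod_{i\in A}\Phi(Y_i-h_i)$. By (1), the tangent to the concave function $\log\Phi$ at $t_*$ gives $\Phi(s)\le\frac12\exp(u_*(s+h_*)-u_*^2/2)$. Finally, $\sum_{i\in A}Y_i$ has variance at most $|A|$. □

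The next lemma does the transfer. Part (i) is Lindeberg's method [5], which [6] applied to friendly partitions. Part (ii) is the refinement needed for traps.

**Lemma 3.4.** *Let $\chi$ be a bounded smooth function with $|\chi^{(j)}|\le L^j$ for $1\le j\le6$, where $L\ge1$. Let $\nu$ be a finite nonzero measure on pairs $(z,a)\in\{\pm1\}^N\times\mathbb R^N$. For a symmetric matrix $H$, put*

$$F(H)=\log\int\exp\Big(\sum_i\chi\big(z_i(Hz)_i+a_i\big)\Big)\,d\nu .$$

*(i) We have $\mathrm{Var}\,F(W)=O(L^2N)$ and $|\mathbb EF(W)-\mathbb EF(\Gamma)|=O(L^3N/\sqrt v)$.*

*(ii) Suppose that $\nu$ is the product of the weights $1/\cosh(\epsilon z^{\mathrm t}\mathbf e)$ on $z$, where $\epsilon\ge0$, and a measure on $a$. Then*

$$|\mathbb EF(W)-\mathbb EF(\Gamma)|=O\big(L^6(N/v+N\epsilon^2/\sqrt v+\sqrt N)\big).$$

*Proof.* An entry $H_{ij}$ occurs in at most two terms of the exponent. A partial derivative of $F$ is a sum of joint cumulants of derivatives of the exponent. So each derivative of order $j\le6$ is $O(L^j)$. The variance bound then follows from the Efron–Stein inequality.

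Setting the diagonals to zero changes both expectations by $O(L\sqrt N)$, which is within both bounds because $v\le n$. For $k=3,4$, the $k$th absolute moments of $W_{ij}$ and $\Gamma_{ij}$ are $O(S_{ij}v^{1-k/2})$. Replace the off-diagonal entries one at a time. The first two moments agree, so Taylor's formula bounds the cost of entry $ij$ by $O(L^3S_{ij}/\sqrt v)$. This proves (i).

For (ii), expand one order further. Up to sign, the cost of entry $ij$ is

$$\tfrac16\,\mathbb E[W_{ij}^3]\;\mathbb E\,\partial_{ij}^3F(H)+O(L^4S_{ij}/v),$$

where $H$ is the current hybrid matrix with its $ij$ entry set to zero. Let $H'$ be obtained by making all other off-diagonal entries in rows and columns $i$ and $j$ Gaussian. Applying the argument of (i) to $\partial_{ij}^3F$, on these two rows only, gives

$$\mathbb E\,\partial^3_{ij}F(H)=\mathbb E\,\partial^3_{ij}F(H')+O(L^6/\sqrt v).$$

Keep the law of $H'$ fixed, and replace $\mathbf e_i,\mathbf e_j$ inside the hyperbolic cosine by real variables $s,s'$. Denote the resulting value of $\mathbb E\,\partial_{ij}^3F(H')$ by $G(s,s')$.

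The substitution $z_i\mapsto-z_i$ shows that $F$ is unchanged if we negate $s$ together with row and column $i$ of the matrix. This operation reverses the sign of $\partial_{ij}^3$ and preserves the law of $H'$. Hence $G$ is odd in $s$, and likewise in $s'$. It follows that

$$|G(\pm1,\pm1)|\le\sup|\partial_s\partial_{s'}G|=O(L^3\epsilon^2).$$

The last bound is the cumulant bound again: the first derivatives of the $\log\cosh$ term in $s,s'$ are at most $\epsilon$ in absolute value, and its mixed derivative is at most $\epsilon^2$. Summing over $ij$ proves (ii). □

**Proof of Lemma 3.1.** Put $\sigma=(h-h_*)/3$. Using a grid of spacing at most $\sigma$, it suffices to treat one fixed $B\in[-K,K]$, with $h$ replaced by $h_*+2\sigma$.

For a small constant $\theta>0$, take a smooth nondecreasing $\chi$ that equals $\log\theta$ below $h_*+\sigma$ and $0$ above $h_*+2\sigma$. Let $\nu$ be counting measure on the pairs $(z,a)$ with $|m(z)|\le\sigma/(4K)$ and $a_i=Bz_i\mathbf e_i$. We have $e^{\chi(s)}\le\mathbf 1[s\ge h_*+\sigma]+\theta$. Expanding the product and using Claim 4 gives, for small $\theta$,

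$$\mathbb Ee^{F(\Gamma)}\le\sum_z\prod_i\Big(\tfrac12e^{-u_*(\sigma-Bz_i\mathbf e_i)}+\theta\Big)\le\sum_z2^{-N}e^{-u_*N(\sigma/2-Bm(z))}\le e^{-u_*\sigma N/4}.$$

By Jensen's inequality and Lemma 3.4(i), **whp** $F(W)\le-u_*\sigma N/5$. On the other hand, an admissible $z$ with at most $\delta N$ vertices below $h_*+2\sigma$ would give $F(W)\ge\delta N\log\theta$. This is impossible for a sufficiently small $\delta\le\sigma/(4K)$. □

For Lemma 3.2 we need a second moment bound. With $Z,Z'$ independent standard normals and $0\le\omega\le\pi/2$, define

$$f(\omega)=\sup_{y\in\mathbb R}\ e^{-y^2/2}\,\Pr\{(Z+y)\sin\omega\ge h_*+|Z'|\cos\omega\}.$$

The Appendix proves that

$$f(\omega)+f(\pi/2-\omega)\le1/2. \tag{6}$$

This plays the role of Assumption 1.5 of [15]. It holds vertex by vertex, which allows the two different variances.

**Claim 5.** *Let $X(\Gamma)$ be the number of sign vectors $z$ with $m(z)=0$ and $z_i(\Gamma z)_i\ge h_*$ for all $i$. Then $\mathbb EX=\Omega(N^{-3/2})$ and $\mathbb EX^2=O(N^{10})$.*

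*Proof.* Write $Y=\zeta\mathbf 1+\zeta'\mathbf e$, where $\zeta,\zeta'$ are independent Gaussians of variances $1/N$ and $\vartheta/N$. The event $\{\zeta\ge u_*+1/N,\ |\zeta'|\le1/N\}$ has probability $\Omega(N^{-1}e^{-Nu_*^2/2})$. On this event, $\prod_i\Phi(Y_i-h_*)\ge\Phi(t_*)^N$. By (1), each of the $\binom Nn$ candidates succeeds with probability $\Omega(2^{-N}/N)$. This gives the first bound.

By sign symmetry, $\mathbb EX^2\le2^N\sum_s\pi(s)$, where $\pi(s)$ is the probability that both $\mathbf 1$ and the sign vector $s$ satisfy all $N$ inequalities. The two constant vectors have $\pi(s)\le2^{-N}$ by Claim 4. For any other $s$, put

$$a_i=\sum_{j:s_j=s_i}\Gamma_{ij},\qquad a_i'=\sum_{j:s_j\ne s_i}\Gamma_{ij},\qquad \sin^2\omega_i=\frac{1+s_i(Ss)_i}{2}.$$

The vectors $a,a'$ are independent, and the event is that $a_i\ge h_*+|a_i'|$ for all $i$.

Divide the vertices into at most four nonempty cells according to $(\mathbf e_i,s_i)$. Let $\Pi$ be the projection onto vectors that are constant on cells. The vectors $(a_i/\sin\omega_i)$ and $(a_i'/\cos\omega_i)$ have covariances $I+P$ and $I+P'$, where

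$$P_{ij}=\frac{S_{ij}\mathbf 1[s_i=s_j]}{\sin\omega_i\sin\omega_j},\qquad P'_{ij}=\frac{S_{ij}\mathbf 1[s_i\ne s_j]}{\cos\omega_i\cos\omega_j}.$$

Both matrices are similar to stochastic matrices, and their ranges lie in that of $\Pi$. Also $P$ is positive semidefinite. Hence $0\preceq P\preceq\Pi$ and $P'\succeq-\Pi$.

Let $A$ consist of all vertices except one from each cell. The restriction of $I+P'$ to $A$ has all eigenvalues at least $1/N$, and at most four of them differ from $1$. By Anderson's inequality, lowering the eigenvalues above $1$ to $1$ can only increase the probability of a symmetric box. The resulting density is at most $N^2$ times the standard one. So, at the cost of a factor $N^2$, we may treat the $a_i'/\cos\omega_i$ with $i\in A$ as independent standard normals.

Next write $a_i/\sin\omega_i=Z_i+y_i$, with $y\sim\mathcal N(0,P)$ independent of $Z$. Since $y$ is constant on cells, $\sum_{i\in A}y_i^2\le(1-1/N)\,y^{\mathrm t}y$. Conditioning on $y$ gives

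$$\pi(s)\le N^2\,\mathbb E\prod_{i\in A}f(\omega_i)e^{y_i^2/2}\le N^4\prod_{i\in A}f(\omega_i).$$

The pair $(Ss,A)$ takes at most $N^6$ values. Freeze one value, and sum the last product over all sign vectors $s$. The two choices of $s_i$ give complementary angles, so by (6) the sum is at most $2^{N-|A|}2^{-|A|}\le2^{8-N}$. This gives the second bound. □

**Proof of Lemma 3.2.** Put $w=1/\log v$. For a symmetric matrix $H$, define

$$\psi_i=\Phi\Big(\frac{\sqrt{1-w^2}\;z_i(Hz)_i-h_*}{w}+Y_i\Big).$$

Let $\mathbb E'_Y$ denote integration over $Y\sim\mathcal N(0,S)$, restricted to $\|Y\|_\infty\le2$. The omitted event has probability at most $4e^{-N}$. Define

$$F_1(H)=\log\sum_z\mathbb E_Y'\,\frac{\prod_i(\psi_i+1/v)}{\cosh(\epsilon z^{\mathrm t}\mathbf e)},\qquad F_2(H)=\log\sum_z\mathbb E_Y'\prod_i(\psi_i+3/v).$$

For $1\le j\le6$ we have $|\Phi^{(j)}(s)|/(\Phi(s)+1/v)=O(\log^{j/2}v)$, as one sees by separating the cases $|s|\le2\sqrt{\log v}$ and $|s|>2\sqrt{\log v}$. So Lemma 3.4(ii) applies to both functions with $L=C\log^{3/2}v$. We take $\epsilon=L^{-8}$.

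Let $\Gamma'$ be an independent copy of $\Gamma$. Then $\widetilde\Gamma=\sqrt{1-w^2}\,\Gamma+w\Gamma'$ has the law of $\Gamma$. For $H=\Gamma$ and any vertex set $A$,

$$\mathbb E_Y\prod_{i\in A}\psi_i=\Pr\{z_i(\widetilde\Gamma z)_i\ge h_*\text{ for all }i\in A\mid\Gamma\}. \tag{7}$$

Expanding the product in $F_2$ and using Claim 4, we get $\mathbb Ee^{F_2(\Gamma)}\le(1+6/v)^N$. Hence $\mathbb EF_2(\Gamma)\le6N/v$.

Let $\overline X=\mathbb E[X(\widetilde\Gamma)\mid\Gamma]$. By (7), $e^{F_1(\Gamma)}\ge\overline X-4(2/e)^N$. The variable $\overline X$ has the same mean as $X$ and no larger second moment. By Claim 5 and the Paley–Zygmund inequality, $F_1(\Gamma)\ge-2\log N$ with probability $N^{-O(1)}$. As a function of the standardized Gaussian entries, $F_1$ is $O(L\sqrt N)$-Lipschitz. Gaussian concentration therefore gives $\mathbb EF_1(\Gamma)\ge-O(L\sqrt{N\log N})$.

Now set

$$\rho_0=L^{15}\Big(\frac1v+\sqrt{\frac{\log N}{N}}\Big)+\frac1{L\sqrt v}.$$

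The bounds $\lambda\le2\sqrt v$ and $\lambda\le\sqrt n/\log^{24}n$ give $\lambda\rho_0\to0$. By Lemma 3.4(ii),

$$\mathbb E[F_2(W)-F_1(W)]=O(\epsilon\rho_0N/L).$$

The difference is nonnegative, so **whp** it is at most $\epsilon\rho_0N/2$. In that case there is a pair $(z,Y)$, with $\|Y\|_\infty\le2$, at which the logarithm of the ratio of the two integrands obeys the same bound:

$$\log\cosh(\epsilon z^{\mathrm t}\mathbf e)+\sum_i\log\frac{\psi_i+3/v}{\psi_i+1/v}\le\epsilon\rho_0N/2 .$$

All terms on the left are nonnegative. The first gives $|m(z)|\le\rho_0$. Each vertex with $\psi_i\le1/v$ contributes at least $\log2$, so there are at most $\rho_0N$ such vertices. Every other vertex satisfies

$$\sqrt{1-w^2}\;z_i(Wz)_i\ge h_*-w\big(\sqrt{2\log v}+2\big)=h_*-o(1).\qquad\square$$

### 3.3 Bounds on $W$

**Proof of Lemma 3.3.** (i) Theorem 5.2 of [11] states the following. If a graph on $N$ vertices has independent edges with probabilities at most $d/N$, where $d\ge c_0\log N$, then **whp** its adjacency matrix is within $O(\sqrt d)$ of its mean in spectral norm. Take $d=4v\ge Np$. The loops add at most $1$ to the norm.

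(ii) It suffices to consider extreme points. These are vectors in $\{0,\pm1\}^N$ with $k$ and $k'$ nonzero entries, and there are at most $e^{4k'\ell}$ pairs. For each pair, $y^{\mathrm t}Wx$ is a sum of independent centered terms bounded by $2/\sqrt v$, with total variance at most $4kk'/N$. By Bernstein's inequality and a union bound, the failure probability is at most $2e^{-k'\ell}\le2/N$.

(iii) The variable $\mathbf e_i(\widehat U\mathbf e)_i$ is the difference of independent $\mathrm{Bin}(n,p)$ and $\mathrm{Bin}(n,r)$ variables. Let $\beta>0$ be a small constant, and suppose first that $r\ge\beta p$. Apply the Chernoff bound with

$$t=\tfrac12\log\frac{p(1-r)}{r(1-p)}\le\frac{p-r}{\beta p}.$$

Since $\mathcal I\ge(\sqrt p-\sqrt r)^2\ge(p-r)^2/(4p)$, we get

$$\Pr\{\mathbf e_i(\widehat U\mathbf e)_i\le c_1(p-r)n\}\le e^{-n\mathcal I+tc_1(p-r)n}\le e^{-n\mathcal I(1-4c_1/\beta)}.$$

For small $c_1$ this is $o(1/n)$, and a union bound applies.

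If $r<\beta p$, increase $r$ to $\beta p$. This makes the variable stochastically smaller, and it changes $p-r$ and $\mathcal I$ by factors $1-O(\sqrt\beta)$. The first case then applies, with $c/2$ in place of $c$. □

## 4 Concluding Remarks

Below gain $\kappa_*/\sqrt v$, the damped thresholded iteration needs neither a spectral phase nor a good starting vertex. Above that gain it can be trapped, whatever the damping and even under perturbations of small constant size.

Our convergence theorem has two limitations. First, it uses damping. For $\tau=1$, Theorem 2.2 and Remark 2.2 still apply, but we have not excluded uninformative cycles of length two below $\kappa_*$, and the threshold for global convergence may be smaller there. Second, for $v=o(\log n)$, Theorem 2.3 describes the local maxima but gives no bound on the number of rounds needed to reach one.

## Appendix: Proof of Inequality (6)

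We drop the stars from $t_*,u_*,h_*$. Evaluating (1) at $t=0.2782$ and $t=0.2783$ gives

$$0.2782<t<0.2783,\qquad 0.6295<u<0.6297,\qquad 0.3512<h<0.3515 .$$

Clearly $f(0)=0$. For $0<\omega\le\pi/2$, let $P(\omega,c)=\Pr\{(Z+c)\sin\omega\ge|Z'|\cos\omega\}$. This is the Gaussian measure of a wedge, and

$$P=\frac{e^{-c^2/2}}{\pi}\int_0^\omega\!\!\int_0^\infty\varrho\,e^{-\varrho^2/2+c\varrho\cos\varphi}\,d\varrho\,d\varphi,\qquad \partial_cP=2\sin\omega\;\phi(c\sin\omega)\,\Phi(c\cos\omega). \tag{8}$$

Fix $c\ge0$, and put $\ell=\partial_cP/P$ and $U=c+h/\sin\omega$. By Prékopa's theorem, $P$ is log-concave in $c$. Replacing $\log P$ by its tangent in the definition of $f$ gives

$$f(\omega)\le P\exp(\ell^2/2-\ell U). \tag{9}$$

The inner integral in (8) decreases in $\varphi$. So $P$ is concave in $\omega$, and $\partial_\omega P/P\le1/\omega$. Moreover, $\ell+c$ is the mean of $\varrho\cos\varphi$ on the wedge. The conditional mean given $\varphi$ decreases in $\varphi$, so $\ell$ decreases in $\omega$. Differentiating the second formula in (8), we obtain

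$$0\le-\partial_\omega\log\ell\le\frac1\omega-\cot\omega+c\sin\omega\;\mu(c\cos\omega), \tag{10}$$

where $\mu(z)=z+\phi(z)/\Phi(z)$. The function $\mu$ is increasing, and $\mu(t)<0.908$. The function $(1/\omega-\cot\omega)/\omega$ is also increasing.

Put $\omega_0=\pi/4-0.36<0.4254$. We treat the outer and central angles separately.

**Outer angles.** Let $0\le s\le\omega_0$. For $s>0$ and $c=0$, we have $P=s/\pi$ and $\ell=\sqrt{\pi/2}\,\sin s/s$ at the angle $s$. So (9) gives

$$f(s)\le\frac s\pi\exp\Big(\frac\pi4-\frac{h\sqrt{\pi/2}}{\omega_0}\Big)\le\frac s4. \tag{11}$$

At the angle $\pi/2-s$, take $c=t$. For $s=0$ we have $P=\Phi(t)$ and $\ell=U=u$. The inner integral in (8) is at least $1+\sqrt{\pi/2}\,t\cos\varphi$. Therefore

$$P/\Phi(t)\le1-u\sqrt{2/\pi}\,s-ut(1-\cos s)\le1-s/2-0.085s^2 .$$

The right side of (10) is at most $2/\pi+t\mu(t)<0.9$. Hence $u\le\ell\le ue^{0.9s}<0.93$, and

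$$(\ell-u)^2/\ell\le4u\sinh^2(0.45s)\le0.52s^2 .$$

Since $U=u+h(\sec s-1)\ge u+0.175s^2$, it follows that

$$\frac{\ell^2}2-\ell U+\frac{u^2}2=\frac{(\ell-u)^2}2-\ell(U-u)\le0.085\,\ell s^2\le0.08s^2 .$$

By (9) and (1), $2f(\pi/2-s)\le(1-s/2-0.085s^2)e^{0.08s^2}\le1-s/2$. Together with (11), this proves (6) for the outer angles.

**Central angles.** Let $\omega=\pi/4+s$ with $|s|\le0.36$, and take $c=\sqrt2\,t$. For $s=0$, (8) gives

$$P=\Phi(t)^2,\qquad \ell=U=\ell_0:=\sqrt2\,u<0.891,\qquad \partial_\omega P/P=\alpha:=2u(u+t)<1.144 .$$

We first show that

$$|\ell-\ell_0|\le2|U-\ell_0|. \tag{12}$$

For $s\le0$, the right side of (10) is at most $4/\pi-1+1.2t<0.7$. So $\ell-\ell_0\le\ell_0(e^{0.7|s|}-1)\le0.81|s|$. By convexity of $1/\sin\omega$, we have $2(U-\ell_0)\ge2\sqrt2\,h|s|\ge0.99|s|$.

For $s\ge0$, we have $1/\omega-\cot\omega\le0.37\omega$, $\sin\omega\le0.911$, and $c\cos\omega\le t$. The right side of (10) is thus at most $0.37\omega+0.326$. Integrating gives $\log(\ell_0/\ell)\le0.684s$, so $\ell_0-\ell\le0.61s$. The function $2(\ell_0-U)$ is concave in $s$, vanishes at $0$, and exceeds $0.222$ at $s=0.36$. It is therefore at least $0.61s$. This proves (12).

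The two differences in (12) have the same sign, so $|\ell-U|\le|\ell_0-U|$. We may therefore replace $\ell$ by $\ell_0$ in (9). By concavity, $P\le\Phi(t)^2(1+\alpha s)$. With $\beta=2uh<0.443$, this gives

$$4f(\pi/4+s)\le(1+\alpha s)\exp\Big(\beta-\frac{\beta}{\cos s+\sin s}\Big).$$

For $0<s\le0.36$, put $X=\cos s/\cos2s$ and $Y=\sin s/\cos2s$. Adding the bounds for $s$ and $-s$ yields

$$\begin{aligned}2f(\tfrac\pi4+s)+2f(\tfrac\pi4-s)&\le e^{-\beta(X-1)}\big(\cosh\beta Y+\alpha s\sinh\beta Y\big)\\ &\le\exp\big(-\beta(X-1)+\beta^2Y^2/2+\alpha\beta sY\big).\end{aligned}$$

The last exponent equals

$$\frac{\beta\sin^2s}{\cos2s}\left(\frac{\beta}{2\cos2s}+\frac{\alpha s}{\sin s}+\frac1{1+\cos s}-2\right).$$

The first three terms in the parentheses increase with $s$. At $s=0.36$ their sum is less than $0.295+1.170+0.517<2$. So the exponent is negative, which proves (6) for the central angles. □
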